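# Small Mixtures for Performative Prediction: The Tractability Threshold Is Linear in the Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is performatively stable if it is optimal for the data that its own deployment produces. Retraining finds such a model when the strength of feedback $\rho$ is below one. Above one, the problem is intractable in general. Randomizing over many models removes this obstacle, but every model in the mixture has to be kept in production.

We determine, up to a constant factor, how many models are needed. A stable mixture of $m$ models can be found efficiently whenever $\rho<m$. Once $\rho$ exceeds a constant multiple of $m$, finding one is PPAD-hard and takes a number of deployments exponential in the dimension. This holds for arbitrary weights, at accuracy $\Omega(1/m)$, and for the squared loss on the unit ball. The proof amplifies a hard fixed-point problem while keeping its Lipschitz constant of optimal order.

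For every $\rho\ge1$, we also give a lazy deploy method that reaches accuracy $\delta$ with $O(\rho)$ models, $O(\rho\log(1/\delta))$ deployments and $O(1/\delta)$ samples. All three bounds are optimal in high dimension.

## 1 Introduction

When a lender changes its scoring rule, applicants change their behavior, and the data that justified the rule go out of date. Performative prediction [2] models this with a map $\mathcal D(\cdot)$ from deployed models to data distributions. A model is *stable* if retraining on the distribution it induces offers no improvement.

Mendler-Dünner, Perdomo, Zrnic and Hardt [1] studied how many samples and deployments it takes to reach stability. Their answer depends on the ratio
$$\rho=\epsilon\beta/\gamma,$$
where $\epsilon$ is the Lipschitz constant of $\mathcal D(\cdot)$, and $\beta$ and $\gamma$ are the smoothness and strong convexity of the loss. Stochastic gradient methods converge when $\rho<1$, and even exact gradient descent can fail when $\rho\ge1$. Anagnostides et al. [4] later showed that finding a stable model is PPAD-hard just above this threshold.

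Farina and Perdomo [5, 6] found a way past the threshold: serve each individual a model drawn at random from a mixture. Stable mixtures can be computed under any feedback, but their constructions use a number of models that grows with the precision or the dimension. They ask whether so much randomness is necessary [6].

Thus one model tolerates $\rho<1$, and unboundedly many models tolerate any $\rho$. We ask how much feedback can be tolerated by an institution that maintains $m$ models.

### 1.1 Our contributions

Our main result is that each additional model raises the threshold by no more than a constant on average. The *gap* of a mixture is the reduction in loss available by retraining on the data it induces.

**Theorem 1.1** (Threshold, informal). *A mixture of $m$ models with arbitrarily small gap can be found efficiently if $\rho<m$. There is a constant $C$ such that, for $\rho\ge 2Cm$, finding one with gap below $1/(4m)$ is PPAD-hard and takes $\exp(d/\mathrm{poly}(\rho))$ deployments in dimension $d$.*

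The hard instances are mean estimation problems in the unit ball, and each has an exactly stable single model. For these problems we also identify the best gap that an efficient learner can guarantee with $m\le\rho$ models. For $\rho\ge C$, it lies between
$$\frac12\Big(\frac1m-\frac C\rho\Big)\qquad\text{and}\qquad\frac12\Big(\frac1m-\frac1\rho\Big).$$
So the hardness result has the exact leading constant when $m\ll\rho$. It also implies that efficient stabilization requires $\log_2\rho\pm O(1)$ bits of randomness.

The constant $C$ is very large. For learners whose number of deployments is independent of the dimension, a separate argument replaces it by $4$.

Our second result returns to the stochastic setting of [1]. Using the fewest models costs only constant factors in deployments and in the leading sample term.

**Theorem 1.2** (Lazy deploy at any sensitivity, informal). *For every $\rho\ge1$, a variant of lazy deploy reaches gap $\delta$ with $O(\rho)$ models and $O(\rho\log(1/\delta))$ deployments. It uses $O(\sigma^2/(\gamma\delta))$ samples, plus a term logarithmic in $1/\delta$, where $\sigma^2$ is the gradient variance. Each of the three bounds is optimal in high dimension.*

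### 1.2 Related work

For $\rho<1$, Drusvyatskiy and Xiao [3] reduced the number of deployments in [1] to a logarithm. The PPAD and query lower bounds of [4] concern a single model.

For strongly convex losses, the no-regret reduction of [5] uses $\tilde O(1/\delta)$ models, deployments and samples. The cutting-plane method of [6] uses $\tilde O(d\log(1/\delta))$ models and deployments, and $\tilde O(d/\delta)$ samples. Neither requires $\mathcal D(\cdot)$ to be continuous. Besides the question about randomness, [6] asks whether samples and deployments must be traded against each other. We answer both questions for Lipschitz maps in high dimension. Mandal [7] raises the question of small support in performative reinforcement learning.

Stable mixtures are related to expected variational inequalities [11] and to sparse coarse correlated equilibria. Hardness for the latter is proved by repeating a game [9]. Chen et al. [8] obtain PPAD-hardness in this way for constant sparsity at inverse-polynomial accuracy. Our tree construction resembles such a repetition, and several scales are also used in the hardness proof for fixed sets [10]. Our analysis differs in that it must keep both the accuracy and the Lipschitz constant within constant factors of what algorithms achieve.

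Several ingredients are borrowed.

- The base construction follows the path embeddings of Hirsch, Papadimitriou and Vavasis [12] and Rubinstein [13]. Related Lipschitz constructions in infinite dimensions appear in [14].
- Incoherent vectors are obtained from codes as in [15], and chains are hidden by random rotations as in [22].
- The algorithms use mirror-prox [18], geometric weights [19], sliding [20] and Maurey's sampling argument [21].
- The lower bound on deployments adapts the standard construction for strongly monotone problems [23].

## 2 Preliminaries

### 2.1 Stable mixtures

The parameter set $\Theta\subset\mathbb R^d$ is convex and compact, with diameter at most $R$. Norms are Euclidean. Write
$$f_\theta(u)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;u).$$
As in [1], the map $\mathcal D(\cdot)$ is *$\epsilon$-sensitive*, meaning $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$. We assume throughout:

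**(A1)** $\nabla\ell(z;\theta)$ is $\beta$-Lipschitz in $\theta$ and in $z$.

**(A2)** $\ell(z;\theta)$ is $\gamma$-strongly convex in $\theta$.

**Definition 2.1** (Stable mixture [5]). Let $\mu$ give weights $p=(p_1,\dots,p_m)$ to models $\theta_1,\dots,\theta_m\in\Theta$. Its gap is
$$\operatorname{Gap}(\mu)=\max_{u\in\Theta}\sum_i p_i\big[f_{\theta_i}(\theta_i)-f_{\theta_i}(u)\big].$$
The mixture is *$\delta$-stable* if $\operatorname{Gap}(\mu)\le\delta$. For $m\ge2$ the gap can be negative.

**Example 2.2** (Mean estimation). Let $\Theta$ be the unit ball and $\ell(z;\theta)=\frac12\|z-\theta\|^2$. Let $\mathcal D(\theta)$ be the point mass at $g(\theta)$, where $g:\Theta\to\Theta$ is $\rho$-Lipschitz. Then $\beta=\gamma=1$ and $\epsilon=\rho$. We call this a *mean estimation instance of strength $\rho$*. The best retrained model is $\sum_ip_ig(\theta_i)$, so
$$2\operatorname{Gap}(\mu)=\Big\|\sum_ip_ig(\theta_i)\Big\|^2+\sum_ip_i\big(\|\theta_i\|^2-2\langle g(\theta_i),\theta_i\rangle\big).$$
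Suppose the $g(\theta_i)$ are unit vectors with nonnegative pairwise inner products, and $\langle g(\theta_i),\theta_i\rangle\le\tau$ for all $i$. Then
$$\operatorname{Gap}(\mu)\ \ge\ \tfrac12\|p\|^2-\tau\ \ge\ \frac1{2m}-\tau.\tag{1}$$
A hard instance is therefore a population that *evades* the learner, by moving to a direction nearly orthogonal to every model the learner can find.

In lower bounds on deployments, the learner may be randomized and computationally unbounded. Deploying $\theta$ reveals $\mathcal D(\theta)$ exactly, and the output may include models that were never deployed.

### 2.2 Population-level results

We first consider learners with exact access to the induced distributions. Proofs are in Appendix B.

**Proposition 2.3.** *Let $m\ge1$ and $\delta\in(0,1)$.*

*(a) If $\rho<m$, a deterministic learner finds a $\delta$-stable mixture of at most $m$ models with $O\big(\frac{m^2}{m-\rho}\log^2(E/\delta)\big)$ deployments. Here $E=\max\{\operatorname{Gap}(\theta_0),\epsilon\beta R^2,2\delta\}$, and $\theta_0$ is the initial model.*

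*(b) On mean estimation instances of strength $\rho\ge m$, it finds a mixture of at most $m$ models with gap at most $\frac12(\frac1m-\frac1\rho)+\delta$, using $\mathrm{poly}(\rho/\delta)$ deployments.*

The learner solves one regularized risk minimization per deployment and then selects $m$ of its iterates. For $m=1$, part (a) is repeated risk minimization.

**Proposition 2.4.** *Fix $\rho,\delta>0$ and $K,m\ge1$, and let $d$ be sufficiently large. For every learner that makes $K$ deployments and outputs $m$ models, there is a mean estimation instance of strength $\rho$ on which, with probability at least $0.9$,*
$$\operatorname{Gap}(\mu)\ge\frac12\Big(\frac1m-\frac4\rho\Big)-\delta.$$

The threshold for dimension-free learners thus lies between $m$ and $4m$. The instance in Proposition 2.4 uses up one dimension per deployment, so it says nothing about learners that deploy $\mathrm{poly}(d)$ models. We turn to those next.

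## 3 Hardness results

An instance of End-of-Line is a loopless directed graph on a vertex set $V$, with in- and out-degrees at most one. It is given by a circuit that returns the neighbors of a vertex. A vertex $o$ with in-degree zero and out-degree one is known. A *solution* is any other vertex of total degree one. This problem is PPAD-complete [17].

**Theorem 3.1.** *There is an integer $C$ such that the following hold for every $\rho\ge C$. Call a mixture* good *if*
$$\operatorname{Gap}(\mu)<\frac12\Big(\|p\|^2-\frac C\rho\Big).$$

*(a) Let $d\ge\rho^C$. Suppose a learner makes at most $\exp(d/\rho^C)$ deployments and outputs at most that many models. Then on some mean estimation instance of strength $\rho$ in dimension $d$, its output is good with probability at most $0.1$.*

*(b) Given an End-of-Line instance and an integer $\rho$ in unary, one can construct in polynomial time a mean estimation instance of strength $\rho$ with two properties. Its map $g$ can be evaluated to any number of bits in polynomial time. Any good mixture, given as a list of rational models, yields a solution in polynomial time.*

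For $\rho\ge2Cm$, every mixture of $m$ models with gap below $1/(4m)$ is good. Together with Proposition 2.3, this gives Theorem 1.1.

By (1), we need a $\rho$-Lipschitz map with $\langle g(\theta),\theta\rangle=O(1/\rho)$ at every point the learner can find. No smaller order is possible, because for $\lambda<1/\rho$ the learner can solve $\theta=\lambda g(\theta)$ by iteration. We build $g$ in three steps, proved in Appendix C.

By subdividing edges, we assume that every cycle has length at least four. We also add an isolated vertex $*$. Let $\mathbb S_+^I$ denote the nonnegative unit vectors in $\mathbb R^I$. We use three terms:

- The *letters* of $x\in\mathbb R_+^{V^k}$ are the vertices that occur in strings in its support.
- The vector $x$ is *clear* if no solution lies within undirected distance three of any of its letters.
- A map is *local* if its value at $x$ depends on the graph only within distance three of the letters of $x$.

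### 3.1 Weak evasion

**Lemma 3.2.** *There are universal constants $L_0$ and $\omega\in(0,1)$ such that every graph as above has a local, $L_0$-Lipschitz map $\Gamma_0:\mathbb S^V_+\to\mathbb S^V_+$ with*
$$\langle\Gamma_0(x),x\rangle\le\omega\quad\text{for all clear }x.$$
*Each value of $\Gamma_0$ has at most three nonzero coordinates and vanishes at $*$.*

### 3.2 Amplification

The constant $\omega$ is close to one. The main step drives it to zero while keeping the product of correlation and Lipschitz constant bounded.

**Lemma 3.3.** *There are universal positive integers $C_1,C_2$ such that, for all $k\ge1$ and $\tau>0$, there is a local, $(C_1/\tau)$-Lipschitz map $H:\mathbb R_+^{V^k}\to\mathbb S_+^{V^k}$ with*
$$\langle H(x),x\rangle\le C_2\tau+\omega^k\|x\|\quad\text{for all clear }x.$$
*Each value of $H$ has at most $4^k$ nonzero coordinates.*

We view $V^k$ as the leaves of a tree and send weight down from the root. At every node, the weight evades the masses that $x$ places in the subtrees below.

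Each level multiplies the correlation by $\omega$. In a direct construction, each level would also multiply the Lipschitz constant by a large factor, which would give hardness only for $\rho\ge\mathrm{poly}(m)$. We avoid this by switching each node on logarithmically slowly, so that a perturbation grows by only $\omega^{-1/4}$ per level. The upper levels can then work at geometrically coarser scales, and both costs become convergent series.

### 3.3 Compression

The map $H$ lives in exponential dimension. Because its values are sparse, we can replace the coordinate vectors by nearly orthogonal ones.

**Lemma 3.4.** *There are universal constants $C_0,c$ such that for every $\rho\ge C_0$ there are $k\le c\log\rho$ and $\eta\in[\rho^{-c},1)$ with the following property. Let $(a_v)_{v\in V^k}$ be vectors in $\mathbb S_+^d$ with pairwise inner products at most $\nu=\eta^2/4$. For $\|\theta\|\le1$, put*
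$$x(\theta)_v=(\langle a_v,\theta\rangle-\eta)_+.$$
*Then $x(\theta)$ has at most $2/\eta^2$ nonzero coordinates. Moreover, there is a $\rho$-Lipschitz map $g$ from the unit ball to $\mathbb S^d_+$, given by a local function of $x(\theta)$, such that*
$$\langle g(\theta),\theta\rangle\le \frac{C_0}{2\rho}\quad\text{whenever }x(\theta)\text{ is clear}.$$

For $C\ge C_0$, inequality (1) now shows that every good mixture contains a model whose vector $x(\theta)$ is not clear. Such a model points to a solution. Random codes then give part (a) of Theorem 3.1, and Reed–Solomon codes give part (b).

## 4 Stochastic optimization results

The learner now sees only samples. As in [3], we assume bounded gradient variance.

**(A3)** $\mathbb E_{z\sim\mathcal D(\theta)}\|\nabla\ell(z;u)-\nabla f_\theta(u)\|^2\le\sigma^2$ for all $\theta,u\in\Theta$.

### 4.1 Anchored lazy deploy

Fix a target accuracy $\delta$, and set
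$$\Lambda=4(\epsilon\beta+\gamma),\qquad B=\lceil144\Lambda/\gamma\rceil,\qquad J=\max\{1,\lceil\log_3(\gamma R^2/\delta)\rceil\},\qquad\delta_j=2^{J-j}\delta/10.$$

> **Run**$(\theta,x,n)$. Deploy $\theta$ and set $\varphi_0=x$. For $i=1,\dots,n$, draw $z_i\sim\mathcal D(\theta)$ and take the projected gradient step
> $$\varphi_i=\arg\min_{u\in\Theta}\Big\{\langle\nabla\ell(z_i;\varphi_{i-1}),u\rangle+\frac\Lambda2\|u-x\|^2+\frac{\Lambda n}{16}\|u-\varphi_{i-1}\|^2\Big\}.$$
> Let $\bar\varphi$ be the average of $\varphi_1,\dots,\varphi_n$.
>
> **Stage**$(y,n)$. Set $x=y$ and repeat $B$ times:
> 1. Call Run$(x,x,n)$, and let $\theta$ be its average iterate.
> 2. Call Run$(\theta,x,n)$, and replace $x$ by $(8\bar\varphi+\varphi_n)/9$.
>
> Return the uniform mixture of the $B$ models $\theta$. Also return the average $y^+$ of all points $\varphi_0,\dots,\varphi_{n-1}$ from the calls in line 2.
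>
> **Main loop.** Choose $y_0\in\Theta$. For $j=1,\dots,J$:
> 1. Let $(\mu_j,y_j)=\text{Stage}(y_{j-1},n_j)$ and $D_j=\gamma\|y_j-y_{j-1}\|^2/32$.
> 2. If $j\ge2$ and $3D_j\ge D_{j-1}+2\delta_{j-1}$, stop and output $\frac12(\mu_{j-1}+\mu_j)$.
>
> If the loop finishes, output $\mu_J$.

The stopping rule keeps the mixture small. If the stages keep contracting, the last one is nearly stable. If they ever fail to contract, no single model improves on the two most recent stages together, and their mixture is exactly stable.

**Theorem 4.1.** *Assume (A1)–(A3), with any value of $\rho$, and let $\zeta\in(0,1)$. For the batch sizes $n_j$ given in Appendix D, the output is $\delta$-stable with probability at least $1-\zeta$. It contains $O(1+\rho)$ models. The algorithm makes $O((1+\rho)J)$ deployments, and the number of samples it draws is*
$$O\Big(\frac{\sigma^2}{\gamma\delta\zeta}+\Big(1+\rho+\frac\beta\gamma\Big)J\Big).$$
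*All implied constants are universal.*

For $\delta\le1/\rho$, Theorem 3.1 shows that the number of models is optimal. The next result covers the other two resources.

**Proposition 4.2.** *Take the squared loss on the unit ball, and let $\delta<1/4$. Consider learners that output a $\delta$-stable mixture with probability at least $0.9$ on every instance with parameters $\rho$ and $\sigma$.*

*(a) If their numbers of deployments and output models are bounded independently of $d$, they need at least $\frac\rho2\log\frac1{4\delta}$ deployments, even when $\sigma=0$.*

*(b) They need $\Omega(\sigma^2/\delta)$ samples, even when $\rho=0$.*

### 4.2 Discussion

Theorem 3.1 depends on the weights only through $\|p\|^2$. Adding many rarely used models therefore does not help, and the theorem bounds the amount of randomness itself.

**Corollary 4.3.** *For $\rho\ge C$, finding a $(1/\rho)$-stable mixture with entropy below $\log_2\rho-\log_2(C+2)$ is hard in both senses of Theorem 3.1. Entropy at most $\log_2(\rho+1)$ is attainable at every accuracy with a dimension-free number of deployments.*

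*Proof.* A $(1/\rho)$-stable mixture that is not good has $\|p\|^2\le(C+2)/\rho$. Its entropy is at least $-\log_2\|p\|^2$. For the upper bound, apply Proposition 2.3 with $m=\lfloor\rho\rfloor+1$. ∎

The construction also applies outside performative prediction. The error of a mixture in the expected variational inequality [11] for an operator $F$ is $\max_u\sum_ip_i\langle F(\theta_i),\theta_i-u\rangle$. For 1-Lipschitz $F$ on the unit ball, $m$ steps of mirror-prox give error $O(1/m)$, since its regret inequality [18] does not use monotonicity. More computation cannot improve this order for a given support size.

**Corollary 4.4.** *For every $m$, it is PPAD-hard to find $m$ weighted points with error below $1/(4Cm)$ for a 1-Lipschitz operator on the unit ball.*

*Proof.* Take $\rho=\lceil C\sqrt m\rceil$ and $F=-g/\rho$, with $g$ from the proof of Theorem 3.1(b). If every $x(\theta_i)$ is clear, the error is at least $(m^{-1/2}-C/(2\rho))/\rho\ge1/(4Cm)$. ∎

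We have not determined the exact constant in the threshold. We also do not know whether it is the same for dimension-free and polynomial-time learners.

## A Technical lemmas

**Lemma A.1.** *For all $\theta,\theta',u,v\in\Theta$,*
$$|(f_\theta-f_{\theta'})(u)-(f_\theta-f_{\theta'})(v)|\le\epsilon\beta\|\theta-\theta'\|\,\|u-v\|.$$

*Proof.* Integrating (A1) along the segment from $v$ to $u$ shows that $z\mapsto\ell(z;u)-\ell(z;v)$ is $\beta\|u-v\|$-Lipschitz. Now apply $\epsilon$-sensitivity. ∎

**Lemma A.2** (Dubins–Savage [24]). *Let $X_i$ be martingale differences with finite conditional variances $s_i^2$. For $a,b>0$,*
$$\Pr\Big\{\exists n:\ \sum_{i\le n}X_i\ge a+b\sum_{i\le n}s_i^2\Big\}\le\frac1{1+ab}.$$

**Lemma A.3** (Guruswami–Sudan [16]). *Given $S\subseteq\mathbb F_q^2$ and $D\le q$, one can list in time $\mathrm{poly}(q)$ all polynomials of degree less than $D$ whose graphs contain more than $\sqrt{D|S|}$ points of $S$.*

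**Lemma A.4** (Hidden chains). *Let $K<n$. Suppose that, for every $0\le j<n$, the map $h:\mathbb R^n\to\mathbb R^n$ sends vectors supported on the first $j$ coordinates to vectors supported on the first $j+1$. Let $U\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $u_j$, and set*
$$g(\theta)=Uh(x),\qquad x_j=\operatorname{sign}\langle u_j,\theta\rangle\cdot(|\langle u_j,\theta\rangle|-\eta)_+.$$
*Suppose a learner queries $g$ at $K$ points of the unit ball and outputs $m$ such points. If $d\ge n+2\eta^{-2}\log(20n(K+m))$, then with probability at least $0.9$ every output satisfies $|\langle u_j,\theta\rangle|\le\eta$ for all $j>K$.*

*Proof.* Fix the learner's randomness. Consider a modified interaction in which query $t$ is answered after setting $x_j=0$ for $j\ge t$. By induction, query $t$ depends only on $u_1,\dots,u_{t-1}$. Treat the outputs as queries with $t=K+1$.

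Given these columns, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Its inner product with query $t$ therefore exceeds $\eta$ in absolute value with probability at most $2e^{-(d-n)\eta^2/2}$. By a union bound, with probability at least $0.9$ this never happens. In that case the modified and true interactions coincide. ∎

## B Population-level results: proofs

### B.1 Proof of Proposition 2.3

Choose $\lambda\in(0,1]$ with $\lambda\rho<1$, and put $\alpha=\gamma/\lambda$. Define
$$P_x(\theta)=\arg\min_{u\in\Theta}\Big\{f_\theta(u)+\frac{\alpha-\gamma}2\|u-x\|^2\Big\}.$$
The objective is $\alpha$-strongly convex. Adding the optimality inequalities at $u=P_x(\theta)$ and $u'=P_x(\theta')$ and using Lemma A.1 gives
$$\alpha\|u-u'\|^2\le\epsilon\beta\|\theta-\theta'\|\,\|u-u'\|.$$
So $P_x$ is a contraction with factor $\lambda\rho$.

Let $x_0=Z_0=\arg\min_{\Theta} f_{\theta_0}$. For $t=1,\dots,T$, obtain $\theta_t$ by applying $P_{x_{t-1}}$ to $x_{t-1}$ a total of $S$ times, and set
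$$x_t=\theta_t,\qquad Z_t=x_{t-1}+(\theta_t-x_{t-1})/\lambda.$$
Let $\theta_t^-$ be the inner iterate just before $\theta_t$. Then $\|\theta_t-\theta_t^-\|\le(\lambda\rho)^{S-1}R$. For every $u\in\Theta$, optimality of $\theta_t$ gives
$$\begin{aligned}f_{\theta_t^-}(\theta_t)-f_{\theta_t^-}(u)&\le\frac{\alpha-\gamma}2\big(\|u-x_{t-1}\|^2-\|\theta_t-x_{t-1}\|^2\big)-\frac\alpha2\|u-\theta_t\|^2\\&=\frac\gamma2\big(\|\theta_t-Z_t\|^2-\|u-Z_t\|^2\big).\end{aligned}$$
Put $e=\epsilon\beta(\lambda\rho)^{S-1}R^2$ and $a_t=\frac\gamma2\|\theta_t-Z_t\|^2+e$. By Lemma A.1,
$$f_{\theta_t}(\theta_t)-f_{\theta_t}(u)\le a_t-\frac\gamma2\|u-Z_t\|^2.\tag{2}$$
By strong convexity, (2) also holds for $t=0$ with $a_0=\operatorname{Gap}(\theta_0)$.

Use the weights $w_0=(1-\lambda)^T$ and $w_t=\lambda(1-\lambda)^{T-t}$ for $t\ge1$. Since $x_t=(1-\lambda)x_{t-1}+\lambda Z_t$, the weighted mean of the $Z_t$ is $x_T$. Mixing in $Z_t$ with weight $\lambda$ changes a variance $W$ to $(1-\lambda)W+\lambda(1-\lambda)\|Z_t-x_{t-1}\|^2$. The final variance is therefore
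$$W=(1-\lambda)\sum_{t\ge1}w_t\|Z_t-x_{t-1}\|^2.$$
As $\|\theta_t-Z_t\|=(1-\lambda)\|Z_t-x_{t-1}\|$, we obtain
$$\sum_tw_ta_t\le w_0a_0+e+\frac\gamma2(1-\lambda)W.$$

Draw $m$ indices independently from $w$, and mix the corresponding models uniformly. By (2), the gap is at most the sample mean of $a_t$ minus $\gamma/2$ times the sample variance of $Z_t$. The expected sample variance is $(1-1/m)W$. So this upper bound has expectation at most
$$(1-\lambda)^Ta_0+e+\frac\gamma2\Big(\frac1m-\lambda\Big)W.\tag{3}$$
The upper bound is a sum of known terms, each involving at most two indices. The method of conditional expectations therefore finds indices for which it is at most (3).

For (a), take $\lambda=1/m$, $T=O(m\log(E/\delta))$ and $S=O(\frac m{m-\rho}\log(E/\delta))$.

For (b), we have $P_x(\theta)=(1-\lambda)x+\lambda g(\theta)$. Thus each $Z_t$ is a value of $g$, and $W\le1$. Take $\lambda=(1-\delta)/\rho$, and choose $T,S=\mathrm{poly}(\rho/\delta)$ so that the first two terms of (3) sum to at most $\delta/2$. ∎

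### B.2 Proof of Proposition 2.4

Let $n=K+1$. Given $x\in\mathbb R^n$, take independent Poisson variables with means $\rho^2x_1^2,\dots,\rho^2x_K^2$. Let $M$ be the largest index whose variable is nonzero, with $M=0$ if there is none. Define
$$h(x)_{j+1}=\sqrt{\Pr\{M=j\}},\qquad j=0,\dots,K.$$
This is a nonnegative unit vector, and $h$ has the support property required by Lemma A.4.

*Lipschitz constant.* The affinity $\sum_j\sqrt{P(j)Q(j)}$ of Poisson laws with means $a^2$ and $b^2$ is $e^{-(|a|-|b|)^2/2}$. Affinity is multiplicative over independent coordinates and does not decrease under taking a function of the outcome. Hence
$$\|h(x)-h(x')\|^2\le2-2e^{-\rho^2\|x-x'\|^2/2}\le\rho^2\|x-x'\|^2.$$

*Correlation.* Put $t_j=\rho^2\sum_{j<i\le K}x_i^2$ and $t_{-1}=\infty$. Then $\Pr\{M=j\}=e^{-t_j}-e^{-t_{j-1}}$. By Cauchy–Schwarz,
$$\Big(\rho\sum_{j=0}^{K-1}h(x)_{j+1}|x_{j+1}|\Big)^2\le\Big(\sum_{j=0}^{K-1}(e^{-t_j}-e^{-t_{j-1}})e^{t_j/2}\Big)\Big(\sum_{j=0}^{K-1}(t_j-t_{j+1})e^{-t_j/2}\Big).$$
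The $j$th terms of the two sums are at most the integrals of $e^{-t/2}$ over $[t_j,t_{j-1}]$ and $[t_{j+1},t_j]$, respectively. So each sum is at most $2$.

Now define $g$ by Lemma A.4 with $\eta=\delta/\sqrt n$. It is $\rho$-Lipschitz, and its values are unit vectors with nonnegative inner products. With probability at least $0.9$, every output has $x_n=0$, and hence
$$\langle g(\theta),\theta\rangle\le2/\rho+\eta\sqrt n=2/\rho+\delta.$$
Apply (1), and fix $U$ by averaging. ∎

## C Hardness results: proofs

### C.1 Proof of Lemma 3.2

**Embedding the graph.** Represent each edge $(v,v')$ by the arc
$$\{\cos(\pi t/2)e_v+\sin(\pi t/2)e_{v'}:0\le t\le1\}.$$
Let $\mathcal P$ be the union of the arcs. Let $d_{\mathcal P}$ be distance along $\mathcal P$ in the parameter $t$, taken to be infinite between components. Points at path distance at least two have disjoint supports. Moreover,
$$\min\{d_{\mathcal P}(y,y'),2\}/\sqrt2\ \le\ \|y-y'\|\ \le\ \tfrac\pi2\,d_{\mathcal P}(y,y').\tag{4}$$
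The upper bound is arc length. For the lower bound there are three cases.

- Points with disjoint supports are at distance $\sqrt2$.
- Points on one arc, with parameter difference $a$, are at distance $2\sin(\pi a/4)\ge\sqrt2a$.
- Points on adjacent arcs, at parameters $a$ and $b$ from the common vertex, have inner product $\cos(\pi a/2)\cos(\pi b/2)\le\cos^2(\pi(a+b)/4)$. Their squared distance is at least $2\sin^2(\pi(a+b)/4)\ge(a+b)^2/2$.

Let $\Phi_s(y)$ move $y$ along the edge directions by signed path length $s$, stopping at endpoints. Then
$$d_{\mathcal P}(\Phi_sy,\Phi_{s'}y')\le d_{\mathcal P}(y,y')+|s-s'|.$$
Since $\mathcal P$ has Euclidean diameter at most $\sqrt2$, (4) shows that $(s,y)\mapsto\Phi_sy$ is Lipschitz with a universal constant.

**Rounding to the paths.** Let $r=1/40$ and $\Delta(x)=\operatorname{dist}(x,\mathcal P)$. When $\Delta(x)\le3r$, define
$$h(x)=(x-4r)_+\ \text{ coordinatewise},\qquad \hat x=h(x)/\|h(x)\|.$$
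Let $y\in\mathcal P$ be nearest to $x$. Outside the support of $y$, the coordinates of $x$ are at most $3r$, so $h(x)$ vanishes there. Also,
$$\|h(x)-y\|\le\|h(x)-h(y)\|+\|h(y)-y\|\le3r+4\sqrt2r<9r.$$
It follows that $\hat x\in\mathcal P$ and $\|\hat x-x\|\le21r$. It also follows that $x\mapsto\hat x$ is Lipschitz with a universal constant.

**The map.** Let $s(\Delta)$ equal $2$ for $\Delta\le r$ and $-2$ for $\Delta\ge2r$. Let $t(\Delta)$ equal $0$ for $\Delta\le2r$ and $1$ for $\Delta\ge3r$. Interpolate both linearly. For $\Delta(x)\le3r$, set
$$\Gamma_0(x)=\frac{(1-t)\Phi_s(\hat x)+te_o}{\|(1-t)\Phi_s(\hat x)+te_o\|},\qquad s=s(\Delta(x)),\quad t=t(\Delta(x)).$$
For $\Delta(x)>3r$, set $\Gamma_0(x)=e_o$.

The denominator is at least $1/\sqrt2$, so $\Gamma_0$ is Lipschitz on $\{\Delta\le3r\}$ with a universal constant. On that set, $\|\Gamma_0(x)-e_o\|=O(3r-\Delta(x))$. Since $\Delta$ is 1-Lipschitz, the Lipschitz bound extends to all of $\mathbb S_+^V$.

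The claims about the support of $\Gamma_0(x)$ follow from the formula. For locality, any arc within distance $3r$ of $x$ meets the support of $x$. The support of $\hat x$ is contained in that of $x$, and $|s|\le2$.

**No approximate fixed points.** Let $x$ be clear. We claim that one of the following holds:

1. $\Gamma_0(x)\in\mathcal P$ and $\Delta(x)\ge r$.
2. $\Delta(x)\le3r$ and $\Gamma_0(x)\perp\hat x$.

If $\Delta\in[r,2r]$ or $\Delta\ge3r$, the first alternative holds.

If $\Delta<r$, the forward motion is not stopped early, because every endpoint it could reach is a solution. Cycles have length at least four, so $\Phi_2(\hat x)$ is at path distance two from $\hat x$. The second alternative holds.

Finally, let $2r<\Delta<3r$. If $\Phi_{-2}(\hat x)=e_o$, then $\Gamma_0(x)=e_o$ and the first alternative holds. Otherwise the backward motion is not stopped early, because any endpoint other than $o$ is a solution. Both $\Phi_{-2}(\hat x)$ and $e_o$ are then at path distance at least two from $\hat x$, and the second alternative holds.

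In either case $\|\Gamma_0(x)-x\|\ge\min\{r,\sqrt2-21r\}=r$. The lemma follows with $\omega=1-r^2/2$. ∎

### C.2 Proof of Lemma 3.3

**One node.** Choose $\kappa>0$ with $\sqrt{1+\kappa^2}=\omega^{-1/4}$. Let
$$a(t)=\min\{\pi/2,\ \kappa\log\max(1,t)\},\qquad T_0=e^{\pi/(2\kappa)}.$$
For $b\in\mathbb R_+^V$, define
$$\Gamma(b)=\cos a(\|b\|)\,e_*+\sin a(\|b\|)\,\Gamma_0(b/\|b\|),\qquad\Gamma(0)=e_*.$$
This is a nonnegative unit vector with at most four nonzero coordinates. It is constant for $\|b\|\le1$, and $b\mapsto b/\|b\|$ is 1-Lipschitz for $\|b\|\ge1$. So $\Gamma$ is $L_1$-Lipschitz with $L_1=L_0+\kappa$.

For clear $b$, treating $\|b\|\le T_0$ and $\|b\|>T_0$ separately gives
$$\langle\Gamma(b),b\rangle\le T_0+\omega\|b\|.$$
For $w>0$, put $\Psi(w,b)=w\,\Gamma(b/w)$, and put $\Psi(0,b)=0$. Then $\|\Psi(w,b)\|=w$. For clear $b$ and any $s>0$,
$$\langle\Psi(w,b/s),b\rangle\le T_0sw^2+\omega w\|b\|.\tag{5}$$

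The map $\Psi(w,\cdot)$ is $L_1$-Lipschitz. For fixed $b$, the vector $\Gamma(b/w)$ moves along a fixed great circle as $w$ varies, with angular speed at most $\kappa/w$. Almost everywhere, $\partial_w\Psi$ is thus the sum of a unit vector and an orthogonal vector of length at most $\kappa$. Together with continuity at $w=0$, this gives
$$\|\Psi(w,b)-\Psi(w',b')\|\le\omega^{-1/4}|w-w'|+L_1\|b-b'\|.\tag{6}$$

**The tree.** For a string $v\in V^j$, let $b_v$ be the norm of the restriction of $x$ to strings with prefix $v$. For $j<k$, let $b(v)=(b_{vi})_{i\in V}$. Then $\|b(v)\|=b_v$, and $b(v)$ is clear whenever $x$ is.

Set $\tau_j=\tau\omega^{-(k-j)/2}$. Starting from $w_\varnothing=1$, define
$$(w_{vi})_{i\in V}=\Psi\big(w_v,\ b(v)/\tau_j\big)\qquad\text{for }v\in V^{j-1},\quad j=1,\dots,k.$$
Each level $w^{(j)}=(w_v)_{v\in V^j}$ is a nonnegative unit vector with at most $4^j$ nonzero coordinates. Let $H(x)=w^{(k)}$. This map is local because every $b(v)$ is supported on letters of $x$.

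**Correlation.** Let $x$ be clear, and put $c_j=\sum_{v\in V^j}w_vb_v$. Then $c_0=\|x\|$ and $c_k=\langle H(x),x\rangle$. Summing (5) over $v\in V^{j-1}$ gives $c_j\le T_0\tau_j+\omega c_{j-1}$. Therefore
$$c_k\le\omega^k\|x\|+T_0\tau\sum_{j=1}^k\omega^{(k-j)/2}\le\omega^k\|x\|+\frac{T_0\tau}{1-\omega^{1/2}}.$$

**Lipschitz constant.** Let $x,x'$ be arbitrary, and put $E_j=\|w^{(j)}-w'^{(j)}\|$. The reverse triangle inequality gives
$$\sum_{v\in V^{j-1}}\|b(v)-b'(v)\|^2\le\|x-x'\|^2.$$
By (6) and Minkowski's inequality,
$$E_j\le\omega^{-1/4}E_{j-1}+\frac{L_1}{\tau_j}\|x-x'\|.$$
Since $E_0=0$,
$$E_k\le\frac{L_1}\tau\sum_{j=1}^k\omega^{(k-j)/4}\|x-x'\|\le\frac{L_1}{\tau(1-\omega^{1/4})}\|x-x'\|.\qquad∎$$

### C.3 Proof of Lemma 3.4

Set $C_0=4C_1(C_2+3)$ and $\tau=2C_1/\rho<1$. Let $k$ be the least integer with $\omega^k\le\tau$, and let $\eta=\tau2^{-k}$. Then $k\le c\log\rho$ and $\eta\ge\rho^{-c}$ for a universal $c$.

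Suppose $x(\theta)$ has $s\ge1$ nonzero coordinates. Summing the corresponding vectors $a_v$ gives
$$s^2\eta^2\le\Big\|\sum a_v\Big\|^2\le s+s^2\nu.$$
Hence $s\le2/\eta^2=1/(2\nu)$. We also have $4^k\le1/\eta^2\le1/(2\nu)$.

The Gram matrix of at most $1/\nu$ of the vectors $a_v$ has operator norm at most two, by its row sums. Apply this to the union of two supports. It shows that $\theta\mapsto x(\theta)$ is $\sqrt2$-Lipschitz, and so $\|x(\theta)\|\le\sqrt2$. Applied to the supports of two values of $H$, it then shows that
$$\tilde g(\theta)=\sum_vH(x(\theta))_v\,a_v$$
is Lipschitz with constant $\sqrt2\cdot(C_1/\tau)\cdot\sqrt2=\rho$.

All coefficients and inner products are nonnegative, so $\|\tilde g(\theta)\|\ge1$. Thus $g=\tilde g/\|\tilde g\|$ is the projection of $\tilde g$ onto the unit ball. It is $\rho$-Lipschitz and takes values in $\mathbb S_+^d$.

Finally, $\langle a_v,\theta\rangle\le x(\theta)_v+\eta$, and the coordinates of $H$ sum to at most $2^k$. For clear $x(\theta)$,
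$$\langle\tilde g(\theta),\theta\rangle\le C_2\tau+\sqrt2\,\omega^k+\eta2^k\le(C_2+3)\tau=\frac{C_0}{2\rho}.$$
Dividing by $\|\tilde g(\theta)\|\ge1$ preserves this bound. ∎

### C.4 Proof of Theorem 3.1

Take $C\ge C_0$. By (1) and Lemma 3.4, a good mixture contains a model $\theta$ for which $x(\theta)$ is not clear.

In both parts, the vectors $a_v$ come from a code. A word $(y_1,\dots,y_n)\in[q]^n$ is represented by
$$n^{-1/2}\sum_{i}e_{(i,y_i)}\in\mathbb S_+^{nq}.$$
The inner product of two such vectors is the fraction of positions in which their words agree.

**Part (a).** Let $q=\lceil2/\nu\rceil$ and $n=\lfloor d/q\rfloor$, and pad the vectors with zeros to dimension $d$. By the Chernoff bound, two random words agree in more than $\nu n$ positions with probability at most $e^{-\nu n/6}$. A union bound gives a suitable code with $\lfloor e^{\nu n/12}\rfloor$ words. Fix this code, and take $|V|=\lfloor e^{\nu n/(12k)}\rfloor$.

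For a universal constant $c_1$ and all $d\ge\rho^{2c_1}$, we then have
$$\log|V|\ge d/\rho^{c_1},\qquad 14k/\eta^2\le\rho^{c_1}.$$

Let the graph be a uniformly random path that starts at $o$ and visits all $N=|V|-1$ vertices other than $*$. Its only solution is its last vertex.

We simulate the learner using neighbor queries. For each deployed or output model $\theta$, query every vertex within distance three of a letter of $x(\theta)$. This determines $g(\theta)$ and takes at most $7k\cdot2/\eta^2\le\rho^{c_1}$ queries. If the output is good, the simulation queries the last vertex. The total number of queries is at most
$$Q=\lceil2\rho^{c_1}\exp(d/\rho^C)\rceil.$$
For a sufficiently large universal $C$ and $d\ge\rho^C$, we have $Q\le\sqrt N/10$.

It remains to bound the chance of querying the last vertex. Reveal to the simulation the position of every vertex it has seen. A query at a seen vertex increases the largest queried position by at most one. A query at an unseen vertex lands uniformly among at least $N-3Q$ unseen positions.

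To reach position $N$ within $Q$ queries, some query at an unseen vertex must therefore land in the last $Q$ positions. This has probability at most $Q^2/(N-3Q)<0.1$. Averaging over paths gives a fixed hard instance.

**Part (b).** For integer $\rho$, the number $\eta$ is rational, and $k$ and $\eta$ are computable in polynomial time. Encode the elements of $V^k$ as bit strings of polynomial length $D$. Choose a prime $q=\Theta(D/\eta^6)$ with $q\ge64D/\eta^6$.

Read the bits of $v$ as the coefficients of a polynomial $P_v$ over $\mathbb F_q$, and use the word $(P_v(i))_{i\in\mathbb F_q}$. Distinct words agree in a fraction at most $D/q\le\nu$ of positions. The dimension $d=q^2$ is polynomial.

We first find the support of $x(\theta)$ for rational $\theta$ in the unit ball. Let
$$S=\{(i,y):\theta_{(i,y)}\ge\eta/(2\sqrt q)\},\qquad\text{so that }|S|\le4q/\eta^2.$$
Suppose $\langle a_v,\theta\rangle>\eta$ and the graph of $P_v$ contains $t$ points of $S$. The points outside $S$ contribute at most $\eta/2$ to the inner product. By Cauchy–Schwarz, those in $S$ contribute at most $\sqrt{t/q}$. Hence
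$$t>\eta^2q/4\ge\sqrt{D|S|}.$$
Lemma A.3 lists all such polynomials. We keep those that encode a string $v$ with $\langle a_v,\theta\rangle>\eta$. All comparisons involving $\sqrt q$ can be made exactly, by checking signs and squaring.

Given this support, evaluating $g$ takes at most $k4^k=\mathrm{poly}(\rho)$ evaluations of $\Psi$. Each involves polynomially many nonzero coordinates, neighbor queries and elementary functions.

Polynomial working precision suffices. The formulas defining $\Gamma_0$ and $\Gamma$ agree on the boundaries between their cases, and $\hat x$ remains well defined and in $\mathcal P$ up to $\Delta(x)=4r$. Approximate case distinctions therefore cause only proportionally small errors. Tiny weights can be set to zero because $\|\Psi(w,b)\|=w$. By (6), errors grow by a factor of at most $\mathrm{poly}(\rho)$ through the tree.

Finally, given a good mixture, compute the support of $x(\theta_i)$ for every $i$. Search within distance three of each letter. One of these vectors is not clear, so the search finds a solution. ∎

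## D Stochastic optimization results: proofs

### D.1 Proof of Theorem 4.1

Assume that every batch size satisfies $n\ge16\beta/\Lambda$. The inequalities below hold on every sample path, simultaneously for all $u\in\Theta$.

**One run.** Let $M=\Lambda n/8\ge2\beta$ and $g_i=\nabla\ell(z_i;\varphi_{i-1})$. Let $\xi_i=g_i-\nabla f_\theta(\varphi_{i-1})$ and $s_i=\varphi_i-\varphi_{i-1}$. Smoothness and strong convexity give
$$f_\theta(\varphi_i)-f_\theta(u)\le\langle g_i-\xi_i,\varphi_i-u\rangle+\frac\beta2\|s_i\|^2-\frac\gamma2\|u-\varphi_{i-1}\|^2.$$
Optimality of $\varphi_i$ gives
$$\begin{aligned}\langle g_i,\varphi_i-u\rangle\le{}&\frac\Lambda2\big(\|u-x\|^2-\|u-\varphi_i\|^2-\|\varphi_i-x\|^2\big)\\&+\frac M2\big(\|u-\varphi_{i-1}\|^2-\|u-\varphi_i\|^2-\|s_i\|^2\big).\end{aligned}$$
Also, $-\langle\xi_i,s_i\rangle-\frac{M-\beta}2\|s_i\|^2\le\|\xi_i\|^2/M$. Averaging over $i$ and applying Jensen's inequality yields
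$$\begin{aligned}f_\theta(\bar\varphi)-f_\theta(u)\le{}&\frac\Lambda2\big(\|u-x\|^2-\|u-\bar\varphi\|^2-A\big)\\&+\frac\Lambda{16}\big(\|u-x\|^2-\|u-\varphi_n\|^2\big)+\mathcal E(u),\end{aligned}\tag{7}$$
where
$$A=\frac1n\sum_{i=1}^n\|\varphi_i-x\|^2,\qquad\mathcal E(u)=\frac1n\sum_{i=1}^n\Big[\langle\xi_i,u-\varphi_{i-1}\rangle-\frac\gamma2\|u-\varphi_{i-1}\|^2+\frac{8\|\xi_i\|^2}{\Lambda n}\Big].$$

**Two runs.** Use primes for the first call in a repetition, so that $\theta=\bar\varphi'$. Let $x^+$ be the updated anchor, and put $b=\|\bar\varphi-\theta\|$. For the second call, (7) and convexity give
$$f_\theta(\bar\varphi)-f_\theta(u)\le\frac{9\Lambda}{16}\big(\|u-x\|^2-\|u-x^+\|^2\big)-\frac\Lambda2\|\bar\varphi-x\|^2+\mathcal E(u).$$
For the first call, apply (7) at the point $\bar\varphi$:
$$f_x(\theta)-f_x(\bar\varphi)\le\frac{9\Lambda}{16}\|\bar\varphi-x\|^2-\frac\Lambda2(b^2+A')+\mathcal E'(\bar\varphi).$$
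Let $\bar\xi'$ be the average noise in the first call. Since $\varphi_0'=x$,
$$\mathcal E'(\bar\varphi)\le\mathcal E'(x)+\frac\gamma2A'+\langle\bar\xi',\bar\varphi-x\rangle\le\mathcal E'(x)+\frac\Lambda8A'+\frac\Lambda{16}\|\bar\varphi-x\|^2+\frac{4\|\bar\xi'\|^2}\Lambda.$$
Because $\|\theta-x\|^2\le A'$, Lemma A.1 gives
$$(f_\theta-f_x)(\theta)-(f_\theta-f_x)(\bar\varphi)\le\frac\Lambda8(b^2+A').$$
Add these bounds and use $\|\bar\varphi-x\|^2\le2(b^2+A')$. The coefficients of $b^2$ and $A'$ become nonpositive, which leaves
$$f_\theta(\theta)-f_\theta(u)\le\frac{9\Lambda}{16}\big(\|u-x\|^2-\|u-x^+\|^2\big)+\mathcal E(u)+\mathcal E'(x)+\frac{4\|\bar\xi'\|^2}\Lambda.\tag{8}$$

**One stage.** Let $N=Bn$ and $c=1/256$. Write $\operatorname{Reg}(u)$ for the average of the left side of (8) over the stage. Its maximum over $u$ is the gap of the stage's mixture. The first term on the right telescopes, and its average is at most $c\gamma\|u-y\|^2$.

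Let $\operatorname{avg}$ denote the average over the $N$ pairs $(\xi,\varphi)=(\xi_i,\varphi_{i-1})$ from the second calls. Put $\bar\xi=\operatorname{avg}\xi$. Write $u-\varphi=(u-y)+(y-\varphi)$, and use $\|y-\varphi\|^2\le2\|u-y\|^2+2\|u-\varphi\|^2$. This gives
$$\begin{aligned}\operatorname{avg}\langle\xi,u-\varphi\rangle\le{}&3c\gamma\|u-y\|^2+2c\gamma\operatorname{avg}\|u-\varphi\|^2+\frac{\|\bar\xi\|^2}{4c\gamma}\\&+\operatorname{avg}\big[\langle\xi,y-\varphi\rangle-c\gamma\|y-\varphi\|^2\big].\end{aligned}$$
Since $\operatorname{avg}\|u-\varphi\|^2\ge\|u-y^+\|^2$, we obtain
$$\operatorname{Reg}(u)\le\frac\gamma{64}\|u-y\|^2-\frac\gamma4\|u-y^+\|^2+Y_1+Y_2.\tag{9}$$
Neither $Y_1$ nor $Y_2$ depends on $u$. They are
$$Y_1=\frac{64\|\bar\xi\|^2}\gamma+\frac4{\Lambda B}\sum_{\text{first calls}}\|\bar\xi'\|^2+\frac8{\Lambda nN}\sum_{i=1}^{2N}\|\xi_i\|^2,\qquad Y_2=\frac1N\sum_{i=1}^{2N}\big[\langle\xi_i,v_i\rangle-c\gamma\|v_i\|^2\big].$$
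Here $i$ runs over all samples of the stage in time order. If $\varphi$ is the point at which the gradient is taken, then $v_i=x-\varphi$ in a first call and $v_i=y-\varphi$ in a second call. In both cases $v_i$ is determined before sample $i$ is drawn.

The $\xi_i$ are martingale differences. By (A3),
$$\mathbb EY_1\le\frac{64\sigma^2}{\gamma N}+\frac{20\sigma^2}{\Lambda n}=O\Big(\frac{\sigma^2}{\gamma N}\Big).$$
The conditional variance of $\langle\xi_i,v_i\rangle$ is at most $\sigma^2\|v_i\|^2$. So Lemma A.2 gives $\Pr\{Y_2\ge a\}\le\sigma^2/(c\gamma Na)$ for $a>0$. With Markov's inequality for $Y_1\ge0$, there is a universal $C_3$ such that
$$\Pr\{Y_1+Y_2>a\}\le\frac{C_3\sigma^2}{\gamma Na}.\tag{10}$$

**The stopping rule.** Set
$$\zeta_j=\frac\zeta3\Big(\frac23\Big)^{J-j},\qquad n_j=\Big\lceil\max\Big\{\frac{16\beta}\Lambda,\ \frac{C_3\sigma^2}{\gamma B\delta_j\zeta_j}\Big\}\Big\rceil.$$
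By (10), with probability at least $1-\zeta$, every executed stage $j$ has $Y_1+Y_2\le\delta_j$. Assume this event holds.

Substituting $\|u-y_{j-1}\|^2\le2\|u-y_j\|^2+2\|y_j-y_{j-1}\|^2$ in (9) gives
$$\operatorname{Reg}_j(u)\le D_j+\delta_j-\frac{7\gamma}{32}\|u-y_j\|^2.\tag{11}$$
Add (11) for stage $j-1$ to (9) for stage $j$:
$$\begin{aligned}\operatorname{Reg}_{j-1}(u)+\operatorname{Reg}_j(u)&\le D_{j-1}+2\delta_{j-1}-\frac{13\gamma}{64}\big(\|u-y_{j-1}\|^2+\|u-y_j\|^2\big)\\&\le D_{j-1}+2\delta_{j-1}-3D_j.\end{aligned}$$
If the stopping rule fires, the output therefore has gap at most zero.

If it never fires, then $D_j-4\delta_j\le(D_{j-1}-4\delta_{j-1})/3$ for every $j\ge2$. Since $D_1\le\gamma R^2/32$, inequality (11) gives
$$\operatorname{Gap}(\mu_J)\le D_J+\delta_J\le5\delta_J+3^{1-J}D_1\le\frac\delta2+\frac{3\delta}{32}<\delta.$$

**Resources.** The output has at most $2B=O(1+\rho)$ models, and there are at most $2BJ$ deployments. The number of samples is at most $2B\sum_jn_j$. Since $\delta_j\zeta_j=(\delta\zeta/30)(4/3)^{J-j}$, the variance terms form a geometric series with sum $O(\sigma^2/(\gamma\delta\zeta))$. The remaining terms sum to at most
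$$2BJ(1+16\beta/\Lambda)=O((1+\rho+\beta/\gamma)J).\qquad∎$$

### D.2 Proof of Proposition 4.2

**Part (a).** Suppose the learner makes $K$ deployments. Let $q\in(0,1)$ solve $q=\frac\rho2(1-q^2)$. Then $\sinh\log(1/q)=1/\rho$, so $q\ge e^{-1/\rho}$. For $n>K$, put $c=\sqrt{1-q^2}/q$ and $x^*=(cq^j)_{j=1}^n$. Note that $\|x^*\|\le1$.

Let $S$ be the forward shift on $\mathbb R^n$, and define
$$A=\frac\rho2(S-S^\top),\qquad h(x)=\frac{\rho c}2e_1+Ax.$$
The matrix $A$ is skew-symmetric with norm at most $\rho$. Direct substitution gives $h(x^*)-x^*=\frac\rho2cq^{n+1}e_n$.

Define $g$ by Lemma A.4, and let $\mathcal D(\theta)$ be the point mass at $g(\theta)$. This map is $\rho$-sensitive. With $\theta^*=Ux^*$,
$$g(\theta)-\theta^*=UAU^\top(\theta-\theta^*)+e(\theta),\qquad\|e(\theta)\|\le\rho\eta\sqrt n+\rho cq^{n+1}.$$
By skew-symmetry,
$$f_\theta(\theta)-f_\theta(\theta^*)=\tfrac12\|\theta-\theta^*\|^2-\langle\theta-\theta^*,g(\theta)-\theta^*\rangle\ge\tfrac12\|\theta-\theta^*\|^2-2\|e(\theta)\|.$$
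On the event of Lemma A.4, every output model satisfies
$$\|\theta-\theta^*\|\ge\sqrt{q^{2K}-q^{2n}}-\eta\sqrt n.$$
Take $n$ large, then $\eta$ small, then $d$ large. With probability at least $0.9$, the gap is at least $q^{2K}/4\ge e^{-2K/\rho}/4$. Hence $K\ge\frac\rho2\log\frac1{4\delta}$.

**Part (b).** In one dimension, let $\mathcal D(\theta)=\mathcal N(a,\sigma^2)$ for all $\theta$, where $a=\pm2\sqrt\delta$. A mixture with mean $\bar\theta$ has gap at least $\frac12(\bar\theta-a)^2$. A $\delta$-stable mixture therefore identifies the sign of $a$. The Kullback–Leibler divergence between the two distributions is $8\delta/\sigma^2$ per sample. By Pinsker's inequality, $\Omega(\sigma^2/\delta)$ samples are needed. ∎
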